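# No Beam Width Is Enough: The Full Range of the Routing Barrier in Dual-Process Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

RF-Mem chooses between one-shot Familiarity and iterative Recollection from initial similarity scores. Corpora with equal scores were recently shown to require opposite actions when Recollection keeps one beam, and competing beams were left open. We settle that case. With beam width $B$, fan-out $F$, $R$ rounds, output budget $K\ge BF$, and a nontrivial query update, such corpora exist in dimension $d$ exactly when $R\ge2$, $K>BF$, and $d\ge2$. One pair works for every converged K-means execution and survives small perturbations. Under the published budget, the pair can differ in a single Gram entry and behave identically until the last round. The barrier also occurs at every sufficiently flat score profile, for every clustering rule, and the required flatness is optimal up to an absolute constant. Finally, we obtain a probe–regret tradeoff in fixed dimension. When the round limit is the largest that the budget admits, predicting whether Recollection finds anything new in a large corpus of $n$ memories takes $\Theta(n\min\{d,K\})$ Gram entries.

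## 1 Introduction

A memory router pays for a second search before learning its outcome. In RF-Mem (Zhang et al., 2026), that search clusters the retrieved memories, moves the query toward each centroid, and keeps the $B$ best proposals. The router sees only summaries of the first search.

Anonymous (2026, Theorem 2) proved that even the complete vector of initial scores can fail to determine the better action. That theorem assumes $B=1$ and $d\ge3$, and either $R=2$ with $K\ge2F+1$, or $K\ge(R+1)F+1$. With one beam, neither clustering nor pruning does anything. With several, the relevant memory may be retrieved, placed in a small cluster, and discarded. Appendix A.4 of that paper shows that this defeats the direct extension of its construction.

**Contributions.** First, we determine the parameter range of the separation for every beam width (Theorem 1). The construction has distinct embeddings, uses the smallest possible dimension, and does not depend on how K-means is initialized. In dimension three, a router gains nothing even from watching all but the last round (Theorem 2).

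Second, we pass from one designed profile to every profile in an explicit band, with no assumption on clustering quality (Theorem 3). A score-gap certificate shows that the width of this band has the right order (Proposition 1).

Third, we bound how much further geometry a router must observe. The lower bound holds in fixed dimension for every beam width, and it has a matching upper bound in a natural budget range (Theorem 4 and Corollary 2).

## 2 Related Literature

The closest work is Anonymous (2026). We take from it the decision model, the transcription of RF-Mem's Algorithm 3, and the two-point regret calculation. We also reuse two of its ideas: reflecting the component of a memory orthogonal to the query, and hiding a uniformly located mark in the Gram matrix. Its probe bound needs dimension $m+3$ for $m$ candidates. The control of clustering and pruning, the result for prescribed profiles, and the fixed-dimension argument are new here.

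Selective query expansion has a long empirical history (Amati et al., 2004; Cronen-Townsend et al., 2004). For agent memory, Diei (2026) finds no reliable advantage of a top-score gate over a random gate. Behnam (2026) proves a different nonidentification result, about recovering the values of individual memories from retrieval logs.

Geometrically separated scales are a familiar device in the analysis of Lloyd's method (Lloyd, 1982; Vattani, 2011), and Blanchard et al. (2025) study how outliers affect K-means. We use such scales to force a unique fixed point. Entry-query lower bounds are known for low-rank approximation of positive semidefinite matrices (Musco & Woodruff, 2017). Our lower bound concerns one bit about a retrieval run. One of our upper bounds is the standard column-by-column completion argument (cf. Krishnamurthy & Singh, 2013).

## 3 The Published Procedure and Routing Setup

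A corpus $\mathcal M=(z_1,\dots,z_n)$ and a query $q$ consist of unit vectors in $\mathbb R^d$. The *score profile* is $V_i=\langle q,z_i\rangle$. Retrieval is by inner product, with ties resolved by a fixed index order. Familiarity returns $\mathrm{Top}_K(q)$.

Fix positive integers $B,F,R,K$ and $\alpha\in[0,1)$. Write $\kappa=1-\alpha$, $N_r=(B+r)F$, $[N]=\{1,\dots,N\}$, and $\mathrm{norm}(v)=v/\|v\|$. Recollection starts with the beam $(q)$ and an empty Bag. Round $r=0,\dots,R-1$ has four steps (Anonymous, 2026, Appendix A.3).

1. Each parent $x$ in the beam retrieves $\mathrm{Top}_{N_r}(x)$ from the full corpus.
2. A clustering rule splits this set into at most $B$ nonempty clusters. Each cluster $C$ proposes the child
$$\mathsf U(x,C)=\mathrm{norm}(q+\alpha x+\kappa g_C),\qquad g_C=\mathrm{norm}\Big(\sum_{i\in C}z_i\Big),$$
with score $\sum_{i\in C}\langle\mathsf U(x,C),z_i\rangle$.
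3. The $B$ best proposals, pooled over all parents, form the next beam. Their clusters are scanned in turn. An index not yet in the Bag is stored with its score under that child, and this score is never updated.
4. The run stops if the Bag holds at least $K$ indices.

The output $\mathrm{Rec}(\mathcal M)$ consists of the $K$ best stored indices, or the whole Bag if it is smaller. Zhang et al. require $N_r<K$, so we call $K>N_{R-1}$ the *published budget*. For smaller $K$ we run the same steps literally.

A *clustering rule* is any function of the retrieved indexed embeddings and the preceding run, with any random seed held fixed. A partition is *stable* if each point is at least as close to its own cluster mean as to every other. A rule is stable if it returns a stable partition into $B$ nonempty clusters whenever it receives $B$ or more points, all distinct. Examples are exact K-means, and Lloyd's method run to convergence from any initialization with empty clusters reseeded. For $B=1$, every rule is stable.

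There is one relevant index $y$. An action loses $1$ if it misses $y$, and Recollection costs an additional $\Delta_c\in(0,1)$. Regret is loss in excess of the better action. Two corpora form a *separating pair* if they have the same profile, the same $y\notin\mathrm{Top}_K(q)$, and
$$y\in\mathrm{Rec}(\mathcal M_+),\qquad y\notin\mathrm{Rec}(\mathcal M_-).$$
Given a common profile and relevant index, this is equivalent to having opposite optimal actions. A router that cannot distinguish the corpora recollects with a common probability $p$. Its regrets are $(1-p)(1-\Delta_c)$ and $p\Delta_c$. Its optimal equal-prior regret and its minimax regret are therefore
$$\tfrac12\min\{\Delta_c,1-\Delta_c\}\qquad\text{and}\qquad\Delta_c(1-\Delta_c).\tag{1}$$

## 4 Geometry of Competing Beams

Let $T$ be the smaller of $R-1$ and the first $r$ with $N_r\ge K$. Under the published budget, $T=R-1$.

**Theorem 1 (Exact range of complete-score separation).** *Fix $\alpha\in[0,1)$, $K\ge BF$, and a stable rule. A separating pair exists in $\mathbb R^d$ if and only if*
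$$R\ge2,\qquad K>BF,\qquad d\ge2.$$
*When these conditions hold, for every $n>\max\{K,N_T\}$ there is a pair of $n$-memory corpora such that:*

*i) it is separating for all stable rules simultaneously, so (1) holds under every random initialization;*

*ii) its $n$ scores are distinct, and the corpora differ only in the signs of two coordinates;*

*iii) every sufficiently small perturbation of the memories that preserves unit norms and equality of the two profiles is again separating.*

Under the published budget, the pair can have the minimum size $n=K+1$, and both runs execute all $R$ rounds. At that budget the remaining value $\alpha=1$ admits no separation (Anonymous, 2026, Proposition 3), so the classification there is complete.

The proof places memories along an arc with rapidly shrinking gaps. Every stable partition then consists of $B-1$ singletons and one larger cluster. After round zero, each parent proposes one large cluster, and these $B$ proposals win. Every newly retrieved memory belongs to a large cluster and therefore reaches the Bag.

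One more dimension hides the difference from a much better informed router.

**Theorem 2 (One entry, visible only in the last round).** *Let $\alpha\in[0,1)$, $R\ge2$, $K>N_{R-1}$, and $d\ge3$. There is a pair with $n=K+1$, separating for all stable rules, such that:*

*i) the two Gram matrices differ in exactly one symmetric pair of entries;*

*ii) the runs coincide in rounds $0,\dots,R-2$, and every query searched in those rounds has the same complete vector of $n$ scores in both corpora.*

Thus (1) persists for a router that receives these $R-1$ rounds for free, together with every Gram entry except one.

## 5 What Score Profiles Can and Cannot Certify

The preceding theorems choose the profile. We now let it be prescribed, and allow any clustering rule. Label memories by their initial rank and put $\vartheta_i=\arccos V_i$, so that $\vartheta_1\le\dots\le\vartheta_n$.

**Theorem 3 (Every flat profile is ambiguous).** *Let $\alpha\in[0,1)$, $R\ge2$, $K>N_{R-1}$, and $d\ge BF+4$. Put $H=B(B+1)F$ and fix any clustering rule. Let $V\in[-1,1]^n$, with $n\ge K+H$, satisfy*
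$$0<\vartheta_1\le\vartheta_{K+H}\le\frac\pi2,\qquad\vartheta_{K+H}-\vartheta_1\le\frac{(1-\alpha)\sin\vartheta_1}{24}.\tag{2}$$
*Then $V$ is the profile of a separating pair whose first $K$ embeddings are identical.*

The permitted angular width does not depend on $B,F,R,K$, or $n$. The pair and its relevant index may depend on the rule, which can be any K-means implementation, including one stopped early.

**Proposition 1 (A score gap certifies Familiarity).** *Suppose $K\ge N_{R-1}$, $\vartheta_K<\pi/2$, and*
$$\vartheta_{K+1}-\vartheta_K>2(1-\alpha)\sin\vartheta_K.$$
*Then $\mathrm{Rec}(\mathcal M)\subseteq\mathrm{Top}_K(q)$ for every corpus with this profile and every clustering rule.*

Taking $\vartheta_1=\dots=\vartheta_K$ small shows that $1/24$ in (2) cannot be replaced by any constant above $2$.

**Corollary 1 (Large corpora have ambiguous profiles).** *Fix the parameters and rule of Theorem 3. Let the unsorted scores be i.i.d. with essential supremum $s\in(0,1)$. Almost surely, for all large $n$, the observed profile is the profile of a separating pair.*

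In the same model the Top-$K$ mean tends to $s$. RF-Mem's gate with a fixed upper mean threshold below $s$ therefore eventually always selects Familiarity (Anonymous, 2026, Corollary 3). Its worst-case regret given the observed scores is then $1-\Delta_c$.

## 6 Gram Probes in Fixed Dimension

A *probe policy* knows the prior and the profile, adaptively requests at most $t$ exact Gram entries, and then routes. It may randomize. Put $\Lambda=N_{R-2}$ if $\alpha>0$, and $\Lambda=N_{R-2}-B+1$ if $\alpha=0$.

**Theorem 4 (Probe–regret tradeoff for every beam width).** *Let $\alpha\in[0,1)$, $R\ge2$, and $K>N_{R-1}$. Fix integers $m\ge1$, $1\le L\le\Lambda$, and $d\ge3L+3$, and let $\varepsilon>0$. There is a prior on corpora of $K+m$ memories in $\mathbb R^d$ and their relevant indices, with constant profile and constant Top-$K$ Gram block, such that the following holds. For every stable rule and every integer $0\le t\le mL$, the least expected regret of a probe policy lies in $[r_t-\varepsilon,r_t]$, where*
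$$r_t=\frac12\min\Big\{\Delta_c,\Big(1-\frac t{mL}\Big)(1-\Delta_c)\Big\}.$$

Anonymous (2026, Theorem 5) obtains this curve exactly for $L=B=F=1$ and $R=2$, in dimension $m+3$. Up to $\varepsilon$, dimension six now suffices for every $m$. Additional dimensions multiply the required number of probes by $L$.

**Corollary 2 (Tight probe complexity).** *Let $0<\alpha<1$, $R\ge2$, $N_{R-1}<K\le N_R$, $d\ge6$, and $n\ge BRK$. Fix a stable rule that uses only indexed distances. Given the profile, deciding whether $\mathrm{Rec}(\mathcal M)\subseteq\mathrm{Top}_K(q)$ with worst-case error at most $1/3$ takes $\Theta(n\min\{d,K\})$ Gram entries. The implied constants are absolute.*

## 7 Discussion

Beam competition does not remove the routing barrier. At the published budget, the barrier is present whenever the query can move and is searched again. Scores rule it out when the gap after rank $K$ is large, and cannot do so when the leading scores are close together.

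These are worst-case statements about the published pseudocode in exact arithmetic. They do not estimate how often deployed routers fail. The arc construction has gaps exponentially small in the retrieval width. Theorem 3 allows a band whose width is independent of the retrieval width, but uses more dimensions. Theorem 4 charges for individual entries and does not exclude useful cached aggregates. We do not determine the best constant in (2), or treat $K<BF$, where the first retrieval already exceeds the budget.

## A Parameter Scope

All rows assume $\alpha<1$ and $R\ge2$.

| Result | Anonymous (2026) | This paper |
|---|---|---|
| Beam width | $B=1$ | Every $B$ |
| Budget for separation | $K>2F$ if $R=2$; otherwise $K>(R+1)F$ | $K>BF$; impossible at $K=BF$ |
| Budget with distinct, perturbable embeddings | $K>F[R(R+1)/2-1]$ | $K>BF$ |
| Dimension | $d\ge3$ | $d\ge2$; impossible at $d=1$ |
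| Score profiles | Constructed | Every profile satisfying (2), in the setting of Theorem 3 |
| Probe scale for $m$ candidates | $m$, in dimension $m+3$ | $mL$, in dimension $3L+3$ |

## B Lemmas

Call a sequence $a_1,\dots,a_M$, with $M\le N$, *$N$-lacunary* if
$$\|a_i-a_j\|>2N\operatorname{diam}\{a_{i+1},\dots,a_M\}\qquad\text{for all }i<j.$$
Subsequences inherit this property.

**Lemma 1 (Uniqueness of the stable partition).** *If $a_1,\dots,a_M$ is $N$-lacunary and $1\le B\le M$, every stable partition into $B$ nonempty clusters equals $\{1\},\dots,\{B-1\},\{B,\dots,M\}$.*

*Proof.* The case $B=1$ is trivial. Let $B\ge2$ and $D=\operatorname{diam}\{a_2,\dots,a_M\}$. Suppose that the cluster $C$ containing $1$ also contains some $j>1$. Its mean $c$ satisfies
$$|C|\,\|c-a_j\|\ge\|a_1-a_j\|-(|C|-2)D>|C|D.$$
Any other cluster lies in $\{2,\dots,M\}$, so its mean is within $D$ of $a_j$. This contradicts stability. Hence $\{1\}$ is a cluster. Remove it and induct on $B$. □

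**The reference chain.** Assume $R\ge2$, $K>BF$, and $d\ge2$, so that $T\ge1$. Put
$$N=N_T,\qquad N'=N_{T-1},\qquad k=\min\{N,K\}.$$
Then $B\le N_0\le N'<k$. Let $q=e_1$ and $u(\theta)=\cos\theta\,e_1+\sin\theta\,e_2$. Define
$$\theta_i=\frac\pi3-\kappa(8N)^{-i},\qquad p_i=u(\theta_i)\quad(i\in[N]),\qquad w=u(-\theta_k).$$
A unit-vector corpus is *$\eta$-close* if, after relabeling, it consists of:

- memories $z_1,\dots,z_{N-1}$ with $\|z_i-p_i\|<\eta$;
- one or more *candidates* within $\eta$ of $p_N$;
- any number of *decoys* within $\eta$ of $w$.

For $b\in[B]$ and $r<T$, set $C_{b,r}=\{b\}$ if $r=0$ and $b<B$, and $C_{b,r}=\{B,\dots,N_r\}$ otherwise. Define
$$x_{b,0}=q,\qquad x_{b,r+1}=\mathsf U(x_{b,r},C_{b,r}).\tag{3}$$
These vectors depend only on $z_1,\dots,z_{N'}$.

**Lemma 2 (The forced run).** *There is $\eta>0$, independent of the numbers of candidates and decoys, such that every stable rule behaves as follows on every $\eta$-close corpus.*

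*i) Exactly the rounds $0,\dots,T$ are executed, and the beam entering round $r\ge1$ is $(x_{b,r})_{b\in[B]}$.*

*ii) In round $r<T$, every parent retrieves $[N_r]$.*

*iii) The final Bag is $[N-1]\cup\{j_1,\dots,j_B\}$, where $j_b$ is the best candidate under $x_{b,T}$.*

*iv) If there is a single candidate, labeled $N$, then $k$ is returned.*

*Proof.* We establish strict inequalities for the reference chain, extend them by continuity, and then follow the run.

*Reference inequalities.* For $i<j$, a chord is at least half its arc, so
$$\|p_i-p_j\|\ge\tfrac12\kappa(8N-1)(8N)^{-i-1}>2N\kappa(8N)^{-i-1}\ge2N\operatorname{diam}\{p_{i+1},\dots,p_N\}.$$
Thus the chain is $N$-lacunary. Since $k>N_0$,
$$\langle q,p_1\rangle>\dots>\langle q,p_N\rangle>0,\qquad\langle q,p_{N_0}\rangle>\langle q,w\rangle.\tag{4}$$

Let $A=\{u(\phi):\kappa/3\le\phi\le\pi/6\}$. We claim that $\mathsf U(x,C)\in A$ for every $x\in A\cup\{q\}$ and every nonempty set $C$ of chain points. All $\theta_i$ lie in $(\pi/4,\pi/3)$. The vector $v=\alpha x+\kappa g_C$ has norm at most one and polar angle in $(0,\pi/3)$. The angle of $q+v$ is at most half that of $v$, hence below $\pi/6$. Also $\|q+v\|\le2$, and its second coordinate is at least $\kappa/\sqrt2$. Its angle is therefore at least $\kappa/(2\sqrt2)>\kappa/3$, which proves the claim.

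For $x=u(\phi)\in A$ we have $0<\theta_i-\phi<\pi/3<\theta_k+\phi<\pi$. Consequently
$$\langle x,p_1\rangle>\dots>\langle x,p_N\rangle>\tfrac12>\langle x,w\rangle.\tag{5}$$

*Choice of $\eta$.* Take one candidate $z_j$ and one decoy. Consider the queries $x_{b,r}$ with $1\le r\le T$, and the children $\mathsf U(x_{b,T},\{B,\dots,N-1\}\cup\{j\})$. They are continuous in $(z_1,\dots,z_{N-1},z_j)$ near the reference chain, and at the reference chain they lie in $A$. Choose $\eta$ so small that lacunarity, (4), and (5) for these queries persist with $(z_1,\dots,z_{N-1},z_j)$ in place of the chain and the decoy in place of $w$. These are finitely many strict inequalities in $N+1$ vectors, so one $\eta$ serves every choice of candidate and decoy.

*The run.* By (4), round zero retrieves $[N_0]$. Lemma 1 gives the clusters $C_{b,0}$. There are only $B$ proposals, so all survive and the Bag is $[N_0]$.

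In round $1\le r<T$, every parent retrieves $[N_r]$ by (5). Lemma 1 splits this set into $B-1$ singletons and $\{B,\dots,N_r\}$. The last cluster has at least two members because $N_r\ge B+1$. By (5) its score exceeds $1$, whereas a singleton scores at most $1$. The $B$ large clusters, one from each parent, are therefore exactly the survivors. The next beam is given by (3), and the Bag becomes $[N_r]$. The run does not stop before round $T$, because $N_r<K$ for $r<T$.

In round $T$, parent $b$ retrieves $[N-1]\cup\{j_b\}$. The same argument retains $\{B,\dots,N-1\}\cup\{j_b\}$ for every $b$. The run then ends, since either $T=R-1$ or $N\ge K$. All retrieved memories have positive initial scores, so every normalization is defined. This proves i)–iii).

For iv), the first cluster scanned in round $T$ inserts all of $N'+1,\dots,N$. By (5), their stored scores decrease strictly with the index. Since $k>N'$, only indices below $k$ can precede $k$ in the final ranking. As $k\le K$, it is returned. □

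Below, $\eta$ is supplied by Lemma 2 and is taken smaller than $1$.

## C Proofs

### C.1 Proof for Theorem 1

*Necessity.* If $R=1$ or $K=BF$, only round zero is executed. The output then lies in $\mathrm{Top}_{BF}(q)\subseteq\mathrm{Top}_K(q)$. If $d=1$, then $z_i=V_iq$, so the profile determines the corpus and the output.

*Sufficiency.* Choose $K+1-k\ge1$ angles $\psi_1,\psi_2,\dots$ in $(\theta_k-\eta/2,\theta_k)$. Choose $n-\max\{N,K\}-1$ further angles in $(\theta_k,\theta_k+\eta/2)$. Take all these angles distinct and different from every $\theta_i$.

Let $\mathcal M_+$ consist of $p_1,\dots,p_N$ and the vectors $u(-\psi)$ for all chosen angles $\psi$. It has $n$ members because $N+K-k=\max\{N,K\}$. Let $y$ be the index of $p_k$. Exactly $(k-1)+(K+1-k)=K$ memories score higher, so Familiarity misses $y$.

Obtain $\mathcal M_-$ by replacing $p_k$ with $u(-\theta_k)$ and $u(-\psi_1)$ with $u(\psi_1)$. This changes two signs and no score. Both corpora are $\eta$-close and have a single candidate. In $\mathcal M_+$, index $y$ occupies chain position $k$, so Lemma 2(iv) returns it. In $\mathcal M_-$, that position is occupied by $u(\psi_1)$ and $y$ is a decoy. By Lemma 2(iii), $y$ never enters the Bag.

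Lemma 2 applies to all stable rules, which gives i), and ii) holds by construction. Being $\eta$-close and having a given strict initial ranking are open conditions. This proves iii). □

### C.2 Proof for Theorem 2

Here $T=R-1$ and $k=N<K$. Fix $0<\delta<\eta$. Put $z_i=p_i$ for $i<N$, except that
$$z_{N'}=\cos\delta\,p_{N'}+\sin\delta\,e_3.$$
Add $K-N$ decoys $u(-\psi)$ with distinct $\psi\in(\theta_N-\eta,\theta_N)$. The two candidates in $\mathcal M_\pm$ are
$$v=p_N,\qquad y_\pm=\cos\sigma\,p_N\pm\sin\sigma\,e_3,$$
where $0<\sigma<\eta$ is chosen below. There are $K+1$ memories. The relevant one, $y_\pm$, has the lowest initial score.

Only $z_{N'}$ and $y_\pm$ have a third coordinate, so only their mutual inner product changes. This proves i). For $r<T$, the query $x_{b,r}$ is built from $q$ and memories with index below $N'$. It lies in $\operatorname{span}(e_1,e_2)$ and gives $y_+$ and $y_-$ the same score. Together with Lemma 2(ii), this proves ii).

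Every $x=x_{b,T}$ has $\langle x,e_3\rangle\ge0$. The inequality is strict for $b=B$, because $N'\in C_{B,T-1}$. These queries do not depend on $\sigma$, and
$$\langle x,y_\pm-v\rangle=\pm\sin\sigma\,\langle x,e_3\rangle-(1-\cos\sigma)\langle x,p_N\rangle.$$
With the minus sign, this is negative for every $b$. With the plus sign, it is positive for $b=B$ once $\sigma$ is small. By Lemma 2(iii), the relevant index enters the Bag only in $\mathcal M_+$. The Bag has at most $N+1\le K$ members and is returned whole. □

### C.3 Proof for Theorem 3

Take orthonormal vectors $q,h_0,h_1,\dots,h_{N_0},f,f'$. Each memory has the form
$$z_i=\cos\vartheta_i\,q+\sin\vartheta_i\,u_i$$
for a unit *direction* $u_i\perp q$, so the profile is $V$. In $\mathcal M_-$, set
$$u_i=\frac{h_0+h_i}{\sqrt2}\ \ (i\le N_0),\qquad u_i=f\ \ (N_0<i<K),\qquad u_i=f'\ \ (i\ge K).$$

Round zero retrieves $[N_0]$ and produces at most $B$ children. Write them as $\cos\phi_b\,q+\sin\phi_b\,a_b$, where each unit vector $a_b$ is a nonnegative combination of $h_0,\dots,h_{N_0}$. Every round-zero centroid has $\langle g_C,h_0\rangle\ge\sin\vartheta_1/\sqrt2$, and the update numerator has norm at most $2$. Hence
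$$\sin\phi_b\ge\frac{\kappa\sin\vartheta_1}{2\sqrt2}.\tag{6}$$
Put $\bar\vartheta=\vartheta_{K+H}$ and $D=\bar\vartheta-\vartheta_1$. The cone of half-angle $\bar\vartheta$ about $q$ is convex, so $\phi_b\le\bar\vartheta$.

To form $\mathcal M_+$, split $\{K+1,\dots,K+H\}$ into $B$ groups of size $N_1$ and give group $b$ the direction $a_b$. If there are fewer than $B$ children, give the spare groups the direction $a_1$. The profile, the first $K$ memories, and round zero are unchanged. Round one is executed because $N_0<K$.

*Step 1: memories with direction $f'$ are never retrieved.* Suppose a parent $x$ has nonnegative coordinates, $\langle x,q\rangle>0$, and $\langle x,f'\rangle=0$. If $i<K$ and $u_j=f'$, then
$$\langle x,z_i\rangle\ge\langle x,q\rangle V_i\ge\langle x,q\rangle V_j=\langle x,z_j\rangle.$$
Equality requires $V_i=V_j$, and then the tie order favors $i$. Since $N_r\le K-1$, index $j$ is not retrieved. The retrieved memories thus have indices at most $K+H$, nonnegative coordinates, and no $f'$ component. The children are well defined and inherit the properties of $x$. Induction from $x=q$ proves the claim in both corpora. In particular, $\mathrm{Rec}(\mathcal M_-)\subseteq[K-1]$.

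*Step 2: in $\mathcal M_+$, each round-one parent retrieves at most one member of $[K]$.* Let the parent be $x=\cos\phi_b\,q+\sin\phi_b\,a_b$. For $i\le K+H$,
$$\langle x,z_i\rangle=\cos(\vartheta_i-\phi_b)-\sin\phi_b\sin\vartheta_i\,(1-\langle a_b,u_i\rangle).$$
On $[\vartheta_1,\bar\vartheta]$ we have $|\vartheta-\phi_b|\le\bar\vartheta\le\pi/2$. The first term therefore lies in an interval $[c,c+D\sin\bar\vartheta]$. All $N_1$ members of group $b$ score at least $c$. Hence every retrieved memory has its score in this interval, and its subtracted term is at most $D\sin\bar\vartheta$.

By (2), $\sin\bar\vartheta\le\sin\vartheta_1+D\le\frac{25}{24}\sin\vartheta_1$. With (6), every retrieved $i$ satisfies
$$1-\langle a_b,u_i\rangle\le\frac{D\sin\bar\vartheta}{\sin\phi_b\sin\vartheta_1}\le\frac{50\sqrt2}{576}<\frac18.$$
This excludes the direction $f$. Two retrieved indices $i,j\le N_0$ would give $7/4<\langle a_b,u_i+u_j\rangle\le\|u_i+u_j\|=\sqrt3$, which is false.

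*Step 3: the best round-one proposal is not a singleton.* Fix a parent $x$ and put $P=q+\alpha x$. The score of a cluster $C$ is
$$\Big\|\sum_{i\in C}z_i\Big\|\,\chi(\langle P,g_C\rangle),\qquad\chi(\tau)=\frac{\tau+\kappa}{\sqrt{\|P\|^2+2\kappa\tau+\kappa^2}}.$$
The function $\chi$ is positive and increasing on $[0,\infty)$, since its derivative has the sign of $\|P\|^2+\kappa\tau$.

Let $\tau_0\ge0$ be the minimum of $\langle P,z_i\rangle$ over the retrieved set. On this set, the initial scores vary by at most $D$, and by Step 2 so do the scores under $x$. Thus $\langle P,z_i\rangle\le\tau_0+2D\le\tau_0+\kappa/12$. The denominator of $\chi$ increases with $\tau$, so a singleton scores at most
$$\chi(\tau_0+\kappa/12)\le\tfrac{13}{12}\chi(\tau_0).$$
If $|C|\ge2$, nonnegative inner products give $\sqrt2\le\|\sum_{i\in C}z_i\|\le|C|$. It follows that $\langle P,g_C\rangle\ge\tau_0$, and that $C$ scores at least $\sqrt2\,\chi(\tau_0)$.

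Since $N_1>B$, every parent has a cluster with at least two members, and this cluster beats all singletons of that parent. The best proposal overall therefore has at least two members. It survives, and by Step 2 it puts an index above $K$ into the Bag.

*Step 4: the output.* If the final Bag of $\mathcal M_+$ has at most $K$ members, that index is returned. Otherwise $K$ indices are returned. By Step 1, index $K$ is not among them, so one of them again exceeds $K$. Declare a returned index above $K$ relevant. It lies in neither $\mathrm{Top}_K(q)$ nor $\mathrm{Rec}(\mathcal M_-)$. □

### C.4 Proof for Proposition 1

Let $\tau=\kappa\sin\vartheta_K$, and write $x_\perp=x-\langle x,q\rangle q$. We show by induction that every parent satisfies $\langle x,q\rangle>0$ and $\|x_\perp\|\le\tau\langle x,q\rangle$. This holds for $q$.

Such a parent makes an angle at most $\arctan\tau\le\tau$ with $q$. Its angle with each of the first $K$ memories is at most $\vartheta_K+\tau$. Its angle with any other memory is at least $\vartheta_{K+1}-\tau$, which is larger. Since $N_r\le K$, it retrieves only members of $[K]$.

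Each centroid then lies in the convex cone of half-angle $\vartheta_K$ about $q$. For $v=q+\alpha x+\kappa g_C$, we obtain $\langle v,q\rangle\ge1+\alpha\langle x,q\rangle$ and
$$\|v_\perp\|\le\alpha\tau\langle x,q\rangle+\tau\le\tau\langle v,q\rangle.$$
This closes the induction. □

### C.5 Proof for Corollary 1

Almost surely, no score exceeds $s$, and for every rational $s'<s$ infinitely many scores exceed $s'$. The $K+H$ largest scores therefore converge to $s$. Both $\vartheta_1$ and $\vartheta_{K+H}$ tend to $\arccos s\in(0,\pi/2)$, so (2) eventually holds. □

### C.6 Proof for Theorem 4

*The prior.* Again $T=R-1$ and $k=N<K$. Call the indices in $I=\{N'-L+1,\dots,N'\}$ *keys*. Choose orthonormal vectors $e_1,e_2,e_3,(f_l)_{l\in I}$, and a subspace $E$ of dimension $2L$ orthogonal to them. Fix $0<\delta<\eta$. Set
$$z_l=\cos\delta\,p_l+\sin\delta\,f_l\quad(l\in I),$$
and $z_i=p_i$ for the other $i<N$. Add the $K-N$ decoys of Appendix C.2.

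Draw independently a fair bit $W$, a uniform pair $(J,\ell)\in[m]\times I$, and uniform unit vectors $\omega_1,\dots,\omega_m\in E$. The candidates are
$$v=\cos\delta'\,p_N+\sin\delta'\,e_3,\qquad y_j=\cos\delta\,p_N+\sin\delta\,\omega_j\quad(j\in[m]),$$
except that, when $W=1$, we replace $\omega_J$ in $y_J$ by $\cos\gamma\,\omega_J+\sin\gamma\,f_\ell$. The relevant memory is $y_J$. We will choose $\gamma\in(0,1)$ from $\varepsilon$, and then $\delta'\in(0,\delta)$ from $\gamma$.

Every such corpus is $\eta$-close. The profile is constant, and the Top-$K$ set consists of the $K$ fixed memories other than the $y_j$.

*The optimal action.* The queries $x_{b,T}$ are deterministic and orthogonal to $e_3$ and $E$. Every key $l$ has $\langle x_{b,T},f_l\rangle>0$ for some $b$. If $l\ge B$, this holds for $b=B$ because $l\in C_{B,T-1}$. If $l<B$, then $\alpha>0$ by the definition of $\Lambda$, and the positive coordinate acquired from $C_{l,0}$ persists through (3).

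Under $x=x_{b,T}$, the candidate $v$ beats each unmodified $y_j$ by $(\cos\delta'-\cos\delta)\langle x,p_N\rangle>0$. The modification adds $\sin\delta\sin\gamma\,\langle x,f_\ell\rangle$ to the score of $y_J$. Take $\delta'$ so close to $\delta$ that, for each key, this gain exceeds the deficit for some $b$. By Lemma 2(iii), $y_J$ enters the Bag exactly when $W=1$. The Bag has at most $N+1\le K$ members. Recollection is therefore optimal exactly when $W=1$.

*The observations.* Only two kinds of Gram entries vary:
$$\langle z_l,y_j\rangle=\cos^2\delta\,\langle p_l,p_N\rangle+\sin^2\delta\sin\gamma\;\mathbf 1\{W=1,J=j,\ell=l\},$$
$$\langle y_i,y_j\rangle=\cos^2\delta+\sin^2\delta\;c_{ij}\langle\omega_i,\omega_j\rangle\qquad(i\ne j).$$
Here $c_{ij}=\cos\gamma$ if $W=1$ and $J\in\{i,j\}$, and $c_{ij}=1$ otherwise.

*Upper bound.* Always recollecting has regret $\Delta_c/2$. Testing $t$ distinct entries of the first kind, and recollecting only on finding the mark, has regret $\frac12(1-t/(mL))(1-\Delta_c)$. The better of these policies attains $r_t$.

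*Lower bound.* It suffices to consider a deterministic policy. Say that a run *exposes* $(j,l)$ if it requests $\langle z_l,y_j\rangle$, or requests $\langle y_i,y_j\rangle$ for at least $2L$ different $i\ne j$. A run with $t_1$ requests of the first kind and $t_2$ of the second exposes at most
$$t_1+L\cdot\frac{2t_2}{2L}\le t\tag{7}$$
pairs.

Write $\mathbb P_0$ for the law given $W=0$, and $\mathbb P_{j,l}$ for the law given $(W,J,\ell)=(1,j,l)$. Fix $(j,l)$ and $S\subseteq[m]\setminus\{j\}$ with $|S|<2L$. Let $A_S$ be the event that the policy chooses Familiarity, never requests $\langle z_l,y_j\rangle$, and requests $\langle y_i,y_j\rangle$, $i\ne j$, for exactly the indices $i\in S$.

Put $X_S=(\langle\omega_i,\omega_j\rangle)_{i\in S}$ and $\omega_{-j}=(\omega_i)_{i\ne j}$. Under $\mathbb P_0$, the indicator of $A_S$ is a function of $(\omega_{-j},X_S)$: simulate the policy and abort on any request that $A_S$ forbids. Under $\mathbb P_{j,l}$, it is the same function evaluated at $(\omega_{-j},\cos\gamma\,X_S)$.

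For $S=\varnothing$ these two inputs coincide. Otherwise the vectors $(\omega_i)_{i\in S}$ are almost surely linearly independent. Since $|S|<\dim E$, the vector $X_S$ has a Lebesgue density on $\mathbb R^S$ conditionally on $\omega_{-j}$. Dilation is continuous in $L^1$. By dominated convergence, the total variation distance between the two inputs tends to zero as $\gamma\to0$.

These distances depend on neither the policy nor $\delta'$, and there are finitely many pairs $(j,S)$. Choose $\gamma$ so that, for each $j$, their sum over $S$ is at most $\varepsilon$. The events $A_S$ are disjoint, so
$$\mathbb P_{j,l}(\text{Familiarity})\ge\mathbb P_0\big(\text{Familiarity, and }(j,l)\text{ is not exposed}\big)-\varepsilon.$$
Let $\rho=\mathbb P_0(\text{Familiarity})$. Averaging over $(j,l)$ and applying (7) gives
$$\mathbb P(\text{Familiarity}\mid W=1)\ge\Big(1-\frac t{mL}\Big)\rho-\varepsilon.$$
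The expected regret is therefore at least
$$\frac12\Big[(1-\rho)\Delta_c+\rho\Big(1-\frac t{mL}\Big)(1-\Delta_c)\Big]-\varepsilon\ge r_t-\varepsilon.\qquad\square$$

### C.7 Proof for Corollary 2

*Lower bound.* Apply Theorem 4 with $\Delta_c=1/2$, $m=n-K\ge n/2$, and $L=\min\{N_{R-2},\lfloor d/3\rfloor-1\}$. Since $N_{R-2}\ge N_R/3\ge K/3$ and $d\ge6$, we have $L\ge\min\{d,K\}/8$.

Under that prior, Recollection returns an index outside the initial Top-$K$ exactly when $W=1$. An algorithm with error at most $1/3$ thus yields regret at most $1/6$. If it uses $t\le mL$ requests, letting $\varepsilon\to0$ gives $\frac14(1-t/(mL))\le\frac16$. Hence $t\ge mL/3\ge n\min\{d,K\}/48$.

*Upper bound.* Maintain a basis, initially $\{q\}$, of the span of the vectors processed so far. For each memory, request its inner products with the at most $d-1$ memories in the basis. Together with its score and unit norm, these determine its projection on the span and its distance from it. Add it to the basis if that distance is positive. This recovers the Gram matrix, and hence the run, with at most $(d-1)n$ requests.

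Alternatively, simulate the run as in Anonymous (2026, Theorem 3). At the start of an executed round, the Bag has fewer than $K$ members, and every parent is a known linear combination of them and $q$. Their Gram rows determine all retrievals and cost at most $(K-1)n$ requests in total. The entries within the at most $BR$ retrieved sets cost at most $BRK^2\le Kn$ more. Together these entries determine the clusters, children, and stored scores.

The cheaper method uses at most $2n\min\{d,K\}$ requests. □
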